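# Path length of the distributed dual proximal minimization algorithm over switching networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how far the dual iterates of the distributed dual proximal algorithm of Falsone and Prandini travel. We consider convex constraint-coupled problems with compact local sets and a dual solution, doubly stochastic networks that are strongly connected over bounded time windows, and non-increasing penalty coefficients $c_k$. The path length is at most a constant times the initial dual error plus a constant times $\sum_k c_k/\sqrt{a_k}$, where $a_k$ is the time since the weights last changed or the coefficient last dropped abruptly. For $c_k\propto(k+1)^{-\alpha}$, $\alpha\in[1/2,1]$, and $O(K^\beta)$ changes of the weights in $K$ iterations, $\beta\in[0,1]$, the length is finite for all such problems and networks if and only if $2\alpha>1+\beta$. The dual subgradient method can have infinite length on every network.**

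***Index Terms*—Optimization algorithms, distributed control, proximal methods, self-contracted curves**

## I. Introduction

In this letter we study a network of agents that share limited resources and minimize the sum of their private convex costs (*Constraint-Coupled Problem* – CCP). In a duality-based method, each agent keeps its own estimate of the resource prices, averages it with those of its neighbors, and corrects it according to its own consumption.

Consensus-based methods were first designed for agents sharing a decision variable, with subgradient [2] or proximal [3] corrections. Their counterparts for CCPs are [4] and the algorithm of Falsone and Prandini [1]. The guarantees in [1] and [4] are of the same kind: the prices converge, and averages of the primal iterates become optimal. The advantage reported in [1] is empirical: on a fixed network, the proximal prices oscillate less.

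We ask whether this advantage is a theorem, and whether it survives when the network changes. We measure oscillation by the total distance that the prices travel. Convergence does not make this distance finite. Neither do $O(1/\sqrt k)$ last-iterate error bounds, such as those obtained in [5] for a different method.

Finite length is well studied for centralized methods. It follows from a Kurdyka–Łojasiewicz inequality, which convex functions need not satisfy [6]. For general convex functions, the mean-width argument of Manselli and Pucci [7] gives finite length of proximal point iterates [8], gradient descent [9], and proximal gradient iterates [10]. In contrast, Tikhonov paths [11] and Nesterov flows [12] can converge with infinite length.

The closest result is [10]. Suppose the penalty coefficient is constant and the weight matrix is fixed, symmetric and positive definite. Then the algorithm of [1] is a proximal gradient method for a penalized dual (cf. [13]), and [10] gives finite length when that problem has a solution. The prices, however, generally converge to a biased limit. With vanishing coefficients, directed links or switching weights, this interpretation in terms of a single objective is lost. Moreover, the consensus errors are of order $c_k$ and are not summable.

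Our contribution is a length bound that covers all three features, together with an example showing that the resulting threshold is exact for polynomial schedules (Table I). The bound includes the network and penalty setting simulated in [1]. To our knowledge, it is the first finite-length result for a consensus-based method with vanishing, non-summable steps and general convex data.

TABLE I
LENGTH OF THE TRAJECTORY ON GENERAL SOLVABLE CONVEX PROBLEMS.

| Method | Length | Source |
|---|---|---|
| Proximal point; (proximal) gradient with small steps | finite | [8]–[10] |
| Tikhonov path; Nesterov flow | can be infinite | [11], [12] |
| Distributed dual subgradient, $\sum_k c_k=\infty$ | can be infinite on every network | Remark 2 |
| Distributed dual proximal, in the setting of Theorem 2 | always finite iff $2\alpha>1+\beta$ | this work |

Section II states the problem. Section III recalls the algorithm and presents the results. Section IV builds the worst-case example, and Section V concludes. The proofs are in the Appendix.

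## II. Constraint-Coupled Optimization

Each of $N$ agents chooses a decision $x_i$, and together they solve

$$\min_{x_1\in X_1,\dots,x_N\in X_N}\ \sum_{i=1}^N f_i(x_i)\qquad\text{subject to:}\quad\sum_{i=1}^N A_ix_i=b,\tag{$\mathcal P$}$$

where $b\in\mathbb R^p$. The dual problem is

$$\max_{\lambda\in\mathbb R^p}\ \sum_{i=1}^N\varphi_i(\lambda),\qquad \varphi_i(\lambda)=\min_{x_i\in X_i}f_i(x_i)+\lambda^\top\big(A_ix_i-\tfrac bN\big).\tag{$\mathcal D$}$$

Assumptions 1–4 below are taken from [1].

**Assumption 1** (Convexity and compactness)**.** *Every $f_i$ is a real-valued convex function, and every $X_i$ is a compact convex set.* □

**Assumption 2** (Solvability)**.** *$\mathcal P$ has a solution $\boldsymbol x^\star$, of cost $f^\star$, and $\mathcal D$ has a solution $\lambda^\star$.* □

## III. Length of the Dual Trajectory

### A. Network and Algorithm

At iteration $k$, agent $i$ gives weight $w_{ij,k}$ to agent $j$. The link $(i,j)$ is active when this weight is positive. Let $W_k=[w_{ij,k}]$.

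**Assumption 3** (Connectivity)**.** *The links that are active infinitely often form a strongly connected graph. For some $T\ge1$, each of them is active at least once in any $T$ consecutive iterations.* □

**Assumption 4** (Weights)**.** *Every $W_k$ is doubly stochastic, with entries in $[0,1)$. For some $\eta>0$, all diagonal entries and all nonzero entries are at least $\eta$.* □

Given positive, non-increasing penalty coefficients $c_k$, the algorithm of [1] is

$$\ell_{i,k}=\textstyle\sum_j w_{ij,k}\lambda_{j,k},\tag{1a}$$

$$x_{i,k+1}\in\operatorname*{argmin}_{x_i\in X_i}\ f_i(x_i)+\ell_{i,k}^\top A_ix_i+\tfrac{c_k}2\big\|A_ix_i-\tfrac bN\big\|^2,\tag{1b}$$

$$\lambda_{i,k+1}=\ell_{i,k}+c_k\big(A_ix_{i,k+1}-\tfrac bN\big).\tag{1c}$$

If $\sum_kc_k=\infty$ and $\sum_kc_k^2<\infty$, all $\lambda_{i,k}$ converge to a common solution of $\mathcal D$ [1, Thm. 1].

### B. Main Results

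Let $\boldsymbol\lambda_k$ stack the vectors $\lambda_{i,k}$, and let $\bar\lambda_k$ be their mean. The quantity of interest is

$$\Lambda_K=\sum_{k=0}^{K-1}\|\boldsymbol\lambda_{k+1}-\boldsymbol\lambda_k\|.$$

Define the *age* $a_k$ by $a_0=1$ and

$$a_k=\begin{cases}a_{k-1}+1&\text{if }W_k=W_{k-1}\text{ and }(a_{k-1}+1)c_k\ge a_{k-1}c_{k-1},\\ 1&\text{otherwise.}\end{cases}\tag{2}$$

The condition on the coefficients holds automatically if $(k+1)c_k$ is non-decreasing. In that case, the age is reset only by a *switch*, that is, a change of the weights.

Let $M$ be such that $\sum_i\|A_ix_i-\frac bN\|^2\le M^2$ for all $x_i\in X_i$, and $\sum_i\|\lambda_{i,0}-\bar\lambda_0\|^2\le c_0^2M^2$.

**Theorem 1** (Length bound)**.** *Under Assumptions 1–4, for every positive non-increasing sequence $\{c_k\}$ and every $K\ge1$,*

$$\Lambda_K\le2\Gamma_p\Big(\sqrt N\,\|\bar\lambda_0-\lambda^\star\|+CM\,\Sigma_K\Big),\qquad\Sigma_K=\sum_{k=0}^{K-1}\frac{c_k}{\sqrt{a_k}},\tag{3}$$

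*where $\Gamma_p=3(4\sqrt{p+1})^{p+1}$ and $C$ depends only on $N$, $T$ and $\eta$.* □

Thus $m$ iterations with unchanged weights and coefficient $c$ contribute a length of order $c\sqrt m$, whereas bounding each step separately gives $cm$. On a fixed network, directed or not, with $(k+1)c_k$ non-decreasing, the length is finite whenever $\sum_kc_k/\sqrt{k+1}<\infty$.

**Remark 1** (Many coupling constraints)**.** *The constant $\Gamma_p$ grows quickly with $p$. If the age is never reset, the proof shows that (3) also holds with $2(1+\log_2K)$ in place of $\Gamma_p$.* □

**Remark 2** (Subgradient method)**.** *Deleting the quadratic term in (1b) gives the equality-constrained form of the method in [4]. Take $X_i=[-1,1]$, $f_i=0$, $A_i=1$ and $b=0$. Start all agents at one value outside the countable set of sums $\sum_{s<k}\pm c_s$. The prices stay equal and nonzero, so each moves by exactly $c_k$ at iteration $k$. Hence $\Lambda_K=\sqrt N\sum_{k<K}c_k$ on every network.* □

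The next result determines how much switching the proximal method tolerates. Let $S_K$ be the number of switches before iteration $K$.

**Theorem 2** (Sharp threshold)**.** *Let $c_k=c_0(k+1)^{-\alpha}$ with $\alpha\in[\frac12,1]$, let $\beta\in[0,1]$, and set $\gamma=\frac{1+\beta}2-\alpha$. Consider problems and networks that satisfy Assumptions 1–4 and $S_K=O(K^\beta)$.*

*(i) For all of them, $\Lambda_K$ is $O(1)$ if $\gamma<0$, $O(\log K)$ if $\gamma=0$, and $O(K^\gamma)$ if $\gamma>0$.*

*(ii) If $\gamma\ge0$, there are such a problem and network, with $N=p=2$ and symmetric weights, for which $\Lambda_K\to\infty$ from $\boldsymbol\lambda_0=0$.*

*(iii) If $\gamma>0$, then on that network, for every large $K$, some such problem with $M\le41$, $\boldsymbol\lambda_0=0$ and $\lambda^\star=0$ has $\Lambda_K\ge\delta c_0K^\gamma$. Here $\delta>0$ depends only on $\alpha$ and $\beta$.* □

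The simulation in [1] uses a fixed network and $\alpha=0.51$, so its dual trajectory has finite length. The guarantee is lost for $\alpha=0.5$, and also for $\alpha=0.51$ with $\beta=0.02$. Under unrestricted switching ($\beta=1$) and $\alpha<1$, the worst-case length has order $K^{1-\alpha}$, as for the subgradient method.

Finite length also controls the primal iterates, without relying on cancellation between errors of opposite sign.

**Corollary 1** (Absolutely summable primal errors)**.** *In the setting of Theorem 1, if $\Sigma_\infty<\infty$ and $\sum_kc_k^2<\infty$, then*

$$\sum_{k=0}^\infty c_k\Big(\Big\|\sum_iA_ix_{i,k+1}-b\Big\|+\Big|\sum_if_i(x_{i,k+1})-f^\star\Big|\Big)<\infty.\qquad\square$$

## IV. Worst-Case Example

We now describe the instances behind Theorem 2(ii)–(iii). Multiplying the costs, the coefficients and $\boldsymbol\lambda_0$ by one positive factor multiplies all prices by that factor, so we take $c_0=1$.

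There are two agents and two prices, $\lambda=(\mu,\xi)$. Agent 2 holds its copy of $\mu$ at zero. Agent 1's copy then settles near $c_k/w$, where $w$ is the weight of the link between them. Its value decides in which direction agent 1 pushes $\xi$.

Fix an integer $j_0\ge0$. Let $\sigma_j=4^{-j}$, $n_j=\sigma_j^{-1/\alpha}$ and $m_j=n_j^{1-\beta}$. For $j>j_0$, set

$$e_j=\frac1{j-j_0},\qquad\tau_j=\frac{e_j^2}{20},\qquad g_j=\frac{e_j}{\sqrt{m_j}},\qquad\zeta_j=\frac{e_j\sigma_j\sqrt{m_j}}{200},$$

$$t_j=1+\sum_{j_0<l<j}\tau_l\in[1,1.1],\qquad\kappa_j=\sum_{l\ge j}\tau_l\sigma_l.$$

Take $b=0$, $\boldsymbol\lambda_0=0$, and the following local data.

- $X_1\subset\mathbb R^3$ is the closed convex hull of the points $(t_j,(-1)^jg_j,\kappa_j)$. The vector $A_1x_1$ consists of the first two coordinates of $x_1$, and $f_1(x_1)$ is the third.
- $X_2=[-40,40]$, $A_2x_2=(x_2,0)$, and $f_2=0$.

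Then $M=41$ is admissible, $\varphi_2(\mu,\xi)=-40|\mu|$, and

$$\varphi_1(\mu,\xi)=\inf_{j>j_0}\big[\pi_j(\mu)+(-1)^jg_j\xi\big],\qquad\pi_j(\mu)=\kappa_j+t_j\mu.\tag{4}$$

With $t_\infty=\lim_j t_j$, the point $x_1=(t_\infty,0,0)$, $x_2=-t_\infty$ is feasible and has zero cost. Since $\varphi_1(0)+\varphi_2(0)=0$, Assumption 2 holds with $\lambda^\star=0$.

The off-diagonal entries of $W_k$ equal $w_k\in\{\frac12,\frac18\}$, and its diagonal entries equal $1-w_k$. Define the disjoint *epochs*

$$E_j=\{k:\sigma_j\le c_k\le1.25\sigma_j\}=\{k:0.8^{1/\alpha}n_j\le k+1\le n_j\}.$$

If $\beta=0$, let $w_k=\frac12$ for all $k$. If $\beta>0$, let $w_k=\frac12$ outside the epochs. Inside $E_j$, alternate between $\frac18$ and $\frac12$ in blocks of $L+\lceil m_j\rceil$ iterations, where the constant $L$ is chosen in the Appendix. Each epoch causes $O(n_j^\beta)$ switches, so $S_K=O(K^\beta)$. The network does not depend on $j_0$.

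## V. Conclusions

The smoother behavior observed in [1] reflects a provable difference between proximal and subgradient price updates, and this difference is limited by the network. For the polynomial schedules of Theorem 2, the proximal prices are guaranteed to have finite length exactly when $2\alpha>1+\beta$. We have not settled the logarithmic borderline. In particular, we do not know whether $c_k\sim1/(\sqrt k\log k)$ always gives finite length on a fixed network.

## References

[1] A. Falsone and M. Prandini, "A distributed dual proximal minimization algorithm for constraint-coupled optimization problems," *IEEE Control Syst. Lett.*, vol. 5, 2021.

[2] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, vol. 54, pp. 48–61, 2009.

[3] K. Margellos, A. Falsone, S. Garatti, and M. Prandini, "Distributed constrained optimization and consensus in uncertain networks via proximal minimization," *IEEE Trans. Autom. Control*, vol. 63, pp. 1372–1387, 2018.

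[4] A. Falsone, K. Margellos, S. Garatti, and M. Prandini, "Dual decomposition for multi-agent distributed optimization with coupling constraints," *Automatica*, vol. 84, pp. 149–158, 2017.

[5] C. Qiu and Z. Lin, "Non-ergodic convergence algorithms for distributed consensus and coupling-constrained optimization," arXiv:2511.19714, 2025.

[6] J. Bolte, A. Daniilidis, O. Ley, and L. Mazet, "Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity," *Trans. Amer. Math. Soc.*, vol. 362, 2010.

[7] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," *Geom. Dedicata*, vol. 38, pp. 211–227, 1991.

[8] A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant, "Rectifiability of self-contracted curves in the Euclidean space and applications," *J. Geom. Anal.*, vol. 25, pp. 1211–1239, 2015.

[9] C. Gupta, S. Balakrishnan, and A. Ramdas, "Path length bounds for gradient descent and flow," *J. Mach. Learn. Res.*, vol. 22, 2021.

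[10] A. Böhm and A. Daniilidis, "Ubiquitous algorithms in convex optimization generate self-contracted sequences," arXiv:2003.04201, 2020.

[11] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," *Math. Program.*, vol. 195, 2022.

[12] E. K. Ryu, "Nesterov flow may travel infinitely long to converge to a minimizer," arXiv:2604.06651, 2026.

[13] J. Zeng and W. Yin, "On nonconvex decentralized gradient descent," *IEEE Trans. Signal Process.*, vol. 66, 2018.

## Appendix

### A Geometric Lemma

The following tool adapts the mean-width argument of [7], [8] to blocks of proximal steps with restarts.

**Lemma 1.** *Let $\psi:\mathbb R^p\to\mathbb R$ be convex, with a minimizer $z^\star$. Let each of $Q_0,\dots,Q_{n-1}$ be a finite composition of maps $\operatorname{prox}_{c\psi}$, with possibly different $c>0$. For any points $z_0,\dots,z_n$, with $\delta_j=\|z_{j+1}-Q_jz_j\|$,*

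$$\sum_{j<n}\|z_{j+1}-z_j\|\le\min\{\Gamma_p,2n\}\Big(\|z_0-z^\star\|+\sum_{j<n}\delta_j\Big).$$

*Proof.* The maps $Q_j$ are nonexpansive and fix $z^\star$. So every $z_j$ lies within $\|z_0-z^\star\|+\sum_l\delta_l$ of $z^\star$, which gives the factor $2n$.

For $j\le n$ and $u_0\in\mathbb R^p$, let $u_{l+1}=Q_{j+l}u_l$ for $0\le l<n-j$. Define

$$\Phi_j(u_0)=\mathbb E_\theta\max_{0\le l\le n-j}\langle\theta,u_l-z^\star\rangle,$$

with $\theta$ uniform on the unit ball. Each $\Phi_j$ is 1-Lipschitz, $\Phi_n=0$, and $\Phi_0(z_0)\le\|z_0-z^\star\|$.

A proximal step does not increase $\psi$. Nor does it increase the distance to any point whose value is at most that of the new iterate. Hence $\|u_l-u_{l'}\|\le\|u_0-u_{l'}\|$ for $1\le l\le l'$, that is,

$$\langle u_l-u_0,u_{l'}-u_0\rangle\ge\tfrac12\|u_l-u_0\|^2.$$

Let $j<n$ and suppose $u_1\ne u_0$. Then $\|u_l-u_0\|\ge\frac12\|u_1-u_0\|$ for all $l\ge1$, and the unit vectors $\nu_l=(u_l-u_0)/\|u_l-u_0\|$ have nonnegative inner products.

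Let $\nu$ be the point of least norm in their convex hull, so that $\langle\nu,\nu_l\rangle\ge\|\nu\|^2$ for all $l$. By Carathéodory's theorem, $\nu$ is a convex combination of at most $p+1$ of the $\nu_l$. Therefore $\|\nu\|\ge1/\sqrt{p+1}=:4\omega$.

The ball of radius $\omega$ centered at $-\nu/(2\|\nu\|)$ lies in the unit ball and has probability $\omega^p$. On it, $\langle\theta,\nu_l\rangle\le-\omega$, and so $\langle\theta,u_l-u_0\rangle\le-\frac\omega2\|u_1-u_0\|$ for all $l\ge1$. Removing $u_0$ from the maximum never increases it. Thus

$$\Phi_j(u_0)-\Phi_{j+1}(u_1)\ge\tfrac12\omega^{p+1}\|u_1-u_0\|,$$

which also holds if $u_1=u_0$. Taking $u_0=z_j$ gives

$$\tfrac12\omega^{p+1}\|Q_jz_j-z_j\|\le\Phi_j(z_j)-\Phi_{j+1}(z_{j+1})+\delta_j.$$

Summing over $j$ and using $\|z_{j+1}-z_j\|\le\|Q_jz_j-z_j\|+\delta_j$ gives the factor $3\omega^{-(p+1)}=\Gamma_p$. □

### Proof of Theorem 1 (Length Bound)

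We cut time into windows, bound the length in each window in terms of its chord, and sum the chords with Lemma 1. Below, $C$ denotes constants that depend only on $N,T,\eta$ and may change from line to line.

Write $W_k$ also for $W_k\otimes I_p$. Let $P$ be the orthogonal projection that replaces each block of a vector in $\mathbb R^{Np}$ by the mean of the blocks, and let $\Pi=I-P$. Then $W_kP=PW_k=P$.

Let $\boldsymbol y_k$ stack the vectors $A_ix_{i,k}-\frac bN$. Put $\boldsymbol d_k=\boldsymbol\lambda_{k+1}-\boldsymbol\lambda_k$ and $F(\boldsymbol\lambda)=-\sum_i\varphi_i(\lambda_i)$. The function $F$ is convex and $M$-Lipschitz. By the optimality condition of (1b), $x_{i,k+1}$ attains the minimum defining $\varphi_i(\lambda_{i,k+1})$ (see [1, Eq. (6)]). Hence

$$\boldsymbol\lambda_{k+1}=W_k\boldsymbol\lambda_k+c_k\boldsymbol y_{k+1},\qquad-\boldsymbol y_{k+1}\in\partial F(\boldsymbol\lambda_{k+1}),\qquad P\boldsymbol d_k=c_kP\boldsymbol y_{k+1}.\tag{A.1}$$

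*Step 1: disagreement.* By [2, Prop. 1], there is $q\in(0,1)$, depending only on $N,T,\eta$, such that $\|W_{k-1}\cdots W_s-P\|\le Cq^{k-s}$ for all $k\ge s$. Set $c_k=c_0$ for $k<0$, and

$$\tilde c_k=(1-q)\sum_{i\ge0}q^ic_{k-i}.$$

This sequence is non-increasing, $\tilde c_k\ge c_k$, and $\tilde c_{k+1}\ge q\tilde c_k$. Since $\sum_{k\ge0}(c_{k-i}-c_k)\le ic_0$, we also have $\sum_{k\ge0}(\tilde c_k-c_k)\le Cc_0$. Unrolling (A.1), and using $\boldsymbol d_k=(W_k-I)\Pi\boldsymbol\lambda_k+c_k\boldsymbol y_{k+1}$, gives

$$\|\Pi\boldsymbol\lambda_k\|\le CM\tilde c_k,\qquad\|\boldsymbol d_k\|\le CM\tilde c_k.\tag{A.2}$$

*Step 2: windows.* Partition $\{0,\dots,K-1\}$ into windows, starting a new one whenever $a_k\in\{1,2,4,\dots\}$. For a window $J=\{s,\dots,t-1\}$, put

$$m=a_s,\qquad r_J=\tilde c_s\sqrt m,\qquad h_J=\|P(\boldsymbol\lambda_t-\boldsymbol\lambda_s)\|,\qquad\Lambda(J)=\sum_{k\in J}\|\boldsymbol d_k\|.$$

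The window has at most $m$ elements. If $m\ge2$, the preceding window $J^-$ has exactly $m/2$ elements, of ages $m/2,\dots,m-1$, so $r_J\le2\sum_{k\in J^-}\tilde c_k/\sqrt{a_k}$. If $m=1$, then $r_J=\tilde c_s/\sqrt{a_s}$. Since $c_0\le\Sigma_K$,

$$\sum_Jr_J\le3\sum_{k<K}\frac{\tilde c_k}{\sqrt{a_k}}\le C\,\Sigma_K.\tag{A.3}$$

If $m\le T$, then (A.2) gives $\Lambda(J)\le CMr_J$. In Steps 3 and 4 we fix a window with $m>T$.

*Step 3: the speed is almost non-increasing.* The weights equal one matrix $W$ on $J^-\cup J$. This matrix has been used for more than $T$ consecutive iterations, so its graph is strongly connected. For any stacked vector $\boldsymbol u$, double stochasticity gives

$$\|\boldsymbol u\|^2-\|W\boldsymbol u\|^2=\tfrac12\sum_{i,j,l}w_{ij}w_{il}\|u_j-u_l\|^2\ge\eta^2\!\!\sum_{(i,j):\,w_{ij}>0}\!\!\|u_i-u_j\|^2\ge\frac{\eta^2}{N^2}\|\Pi\boldsymbol u\|^2.$$

Thus $\|W\Pi\|\le\rho:=(1-\eta^2/N^2)^{1/2}<1$.

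Let $k-1,k\in J^-\cup J$, and put $\Delta_k=c_{k-1}-c_k$. By (A.1),

$$\boldsymbol d_k=(W\boldsymbol d_{k-1}-\Delta_k\boldsymbol y_k)+c_k(\boldsymbol y_{k+1}-\boldsymbol y_k).$$

Monotonicity of $\partial F$ gives $\langle\boldsymbol y_{k+1}-\boldsymbol y_k,\boldsymbol d_k\rangle\le0$, so $\|\boldsymbol d_k\|\le\|W\boldsymbol d_{k-1}-\Delta_k\boldsymbol y_k\|$. The $P$-component of the last vector is $(c_k/c_{k-1})P\boldsymbol d_{k-1}$. Its $\Pi$-component has norm at most $\rho\|\Pi\boldsymbol d_{k-1}\|+M\Delta_k$. Using $(\rho x+y)^2\le\rho x^2+y^2/(1-\rho)$, we obtain

$$\|\boldsymbol d_k\|^2\le\|\boldsymbol d_{k-1}\|^2-(1-\rho)\|\Pi\boldsymbol d_{k-1}\|^2+\frac{M^2\Delta_k^2}{1-\rho}.\tag{A.4}$$

By (2), $a_kc_k$ is non-decreasing on $J^-\cup J$. Hence $c_k\le2c_s$ there, and $\Delta_k\le c_k/a_{k-1}\le4c_s/m$. There are fewer than $3m/2$ such indices, so the last terms of (A.4) sum to at most

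$$\varepsilon^2:=\frac{24M^2c_s^2}{(1-\rho)m}.$$

Put $v=\|\boldsymbol d_{s-1}\|+\varepsilon$, so that $v\le CM\tilde c_s$. By (A.4), $\|\boldsymbol d_{s-1}\|\le\|\boldsymbol d_k\|+\varepsilon$ for every $k\in J^-$. Summing over $J^-$ gives

$$mv\le2\Lambda(J^-)+CMr_J.\tag{A.5}$$

Summing (A.4) over $k\in J$ gives $(1-\rho)\sum_{k\in J}\|\Pi\boldsymbol d_k\|^2\le v^2$. Therefore

$$Z:=\sum_{k\in J}\|\Pi\boldsymbol d_k\|\le C\sqrt m\,v\le CMr_J.\tag{A.6}$$

*Step 4: length versus chord.* The subgradient inequalities at $\boldsymbol\lambda_{k+1}$, $k\in J$, and at $\boldsymbol\lambda_s$ give

$$\sum_{k\in J}\langle\boldsymbol y_{k+1},\boldsymbol d_k\rangle\le F(\boldsymbol\lambda_s)-F(\boldsymbol\lambda_t)\le\langle\boldsymbol y_s,\boldsymbol\lambda_t-\boldsymbol\lambda_s\rangle.$$

Split each inner product into its $P$- and $\Pi$-parts. The $\Pi$-parts on either side total at most $MZ$ in absolute value. By (A.1),

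$$\sum_{k\in J}\frac{\|P\boldsymbol d_k\|^2}{c_k}\le\frac{\|P\boldsymbol d_{s-1}\|}{c_{s-1}}\,h_J+2MZ.$$

Multiplying by $c_{s-1}\ge c_k$ and using $Z\le C\sqrt m\,v$, we get $\sum_{k\in J}\|P\boldsymbol d_k\|^2\le v(h_J+CMr_J)$. Consequently,

$$\Lambda(J)\overset{\text{(a)}}\le Z+\sqrt{mv(h_J+CMr_J)}\overset{\text{(b)}}\le\frac{mv}4+h_J+CMr_J\overset{\text{(c)}}\le\frac12\Lambda(J^-)+h_J+CMr_J.$$

Here (a) is the Cauchy–Schwarz inequality, (b) uses $\sqrt{xy}\le x/4+y$ and (A.6), and (c) uses (A.5). Each window immediately precedes at most one other. Summing over all windows and using (A.3) yields

$$\Lambda_K\le2\sum_Jh_J+CM\,\Sigma_K.\tag{A.7}$$

*Step 5: the sum of the chords.* Let $\psi=-\frac1N\sum_i\varphi_i$, which is minimized by $\lambda^\star$. By (A.1) and the Lipschitz continuity of $F$, for every $z\in\mathbb R^p$,

$$\psi(z)\ge\psi(\bar\lambda_{k+1})+\frac1{c_k}\langle\bar\lambda_k-\bar\lambda_{k+1},z-\bar\lambda_{k+1}\rangle-\chi_k,\qquad\chi_k=\frac{2M}N\|\Pi\boldsymbol\lambda_{k+1}\|.$$

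On any window $J$, let $u_s=\bar\lambda_s$ and $u_{k+1}=\operatorname{prox}_{c_k\psi}(u_k)$. This sequence satisfies the same inequality with $\chi_k=0$. Evaluate each inequality at the other sequence's new iterate and add them. With $\upsilon_k=\bar\lambda_k-u_k$, the result is $\langle\upsilon_{k+1}-\upsilon_k,\upsilon_{k+1}\rangle\le c_k\chi_k$, and hence

$$\|\upsilon_{k+1}\|^2\le\|\upsilon_k\|^2+2c_k\chi_k.$$

Since $\upsilon_s=0$, (A.2) gives $\sqrt N\|\bar\lambda_t-u_t\|\le CMr_J$.

Apply Lemma 1 with one map $Q_j$ per window, taking as $z_j$ the values of $\bar\lambda_k$ at the window boundaries. Since $h_J=\sqrt N\|\bar\lambda_t-\bar\lambda_s\|$, (A.3) gives

$$\sum_Jh_J\le\Gamma_p\big(\sqrt N\|\bar\lambda_0-\lambda^\star\|+CM\,\Sigma_K\big).$$

Together with (A.7), this proves (3). If the age is never reset, there are at most $1+\log_2K$ windows, and the factor $2n$ in Lemma 1 proves Remark 1. □

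### Proof of Theorem 2 (Sharp Threshold)

*Part (i).* Since $\alpha\le1$, only switches reset the age. They cut $\{n,\dots,2n-1\}$ into at most $1+S_{2n}$ pieces, and a piece of length $n'$ contributes at most $2\sqrt{n'}$ to $\sum a_k^{-1/2}$. By the Cauchy–Schwarz inequality,

$$\sum_{k=n}^{2n-1}\frac{c_k}{\sqrt{a_k}}\le2c_n\sqrt{n(1+S_{2n})}=O(n^\gamma).$$

Summing over $n=1,2,4,\dots$ and applying Theorem 1 proves (i).

For (ii) and (iii) we use the example of Section IV. All thresholds and constants below are independent of $j_0$.

*Step 1: the direction of the push.* Let $B_j=[1.5\sigma_j,3\sigma_j]$ for $j>j_0$. We claim that index $j$ attains the infimum in (4) on $B_j\times[-\zeta_j,\zeta_j]$.

The sequences $g_j$ and $\zeta_j$ are non-increasing, the latter because $2\alpha\ge1-\beta$. Moreover, $2g_j\zeta_j=\tau_j\sigma_j/5$ and $\pi_{l+1}(\mu)-\pi_l(\mu)=\tau_l(\mu-\sigma_l)$. So, on this rectangle,

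$$\begin{aligned}\pi_l(\mu)-\pi_j(\mu)&\ge\tau_j\sigma_j/2\ge2g_j\zeta_j\ge(g_j+g_l)|\xi|&&\text{for }l>j,\\ \pi_l(\mu)-\pi_j(\mu)&\ge\tau_l\sigma_l/4\ge2g_l\zeta_l\ge(g_j+g_l)|\xi|&&\text{for }l<j.\end{aligned}$$

This proves the claim.

For $\mu\in B_j$, the concave function $\varphi_1(\mu,\cdot)$ therefore has slope $(-1)^jg_j$ on $[-\zeta_j,\zeta_j]$. By concavity, each of its supergradients $g$ at a point with $(-1)^j\xi<\zeta_j$ satisfies $(-1)^jg\ge g_j$. Agent 2 does not use the second resource. Writing $\bar\xi_k$ for the mean of the two copies of $\xi$, (A.1) gives

$$\mu_{1,k+1}\in B_j\ \text{ and }\ (-1)^j\xi_{1,k+1}<\zeta_j\quad\Longrightarrow\quad(-1)^j(\bar\xi_{k+1}-\bar\xi_k)\ge\tfrac12c_kg_j.\tag{A.8}$$

*Step 2: the network controls $\mu$.* We show by induction that $\mu_{2,k}=0$ for all $k$. As long as this holds,

$$\mu_{1,k+1}=(1-w_k)\mu_{1,k}+c_k\vartheta_k\qquad\text{for some }\vartheta_k\in[1,1.1].\tag{A.9}$$

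Since $c_s\le(k-s+1)c_k$ for $s\le k$, it follows that

$$0\le\mu_{1,k}\le1.1\,c_k\sum_{i\ge0}(i+2)(7/8)^i\le80c_k.$$

Thus $w_k\mu_{1,k}\le40c_k$. Step (1b) then gives $x_{2,k+1}=-w_k\mu_{1,k}/c_k$, so $\mu_{2,k+1}=0$, completing the induction.

If $w_{k-L}=\dots=w_k=w$, then (A.9) gives

$$\big(1-(7/8)^{L+1}\big)\frac{c_k}w\le\mu_{1,k+1}\le\Big(\frac{1.1}w+80(7/8)^{L+1}\Big)c_{k-L}.$$

Take $L=100$. Since $c_{k-L}/c_k\to1$, for large $k$ we have $0.9\le w\mu_{1,k+1}/c_k\le1.2$. Hence, for large $j$ and such $k\in E_j$,

$$\mu_{1,k+1}\in B_j\ \text{ if }w=\tfrac12,\qquad\mu_{1,k+1}\in B_{j-1}\ \text{ if }w=\tfrac18.\tag{A.10}$$

*Step 3: each reversal costs length.* Let $j\ge j_0+2$. A *$j$-pair* consists of two disjoint intervals of iterations, with $\mu_{1,k+1}\in B_{j-1}$ throughout one and $\mu_{1,k+1}\in B_j$ throughout the other, and with $\sum c_k\ge\sigma_jm_j/100$ on each. We claim that the trajectory has length at least $\zeta_j$ over the time span of a $j$-pair.

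Suppose that on one of the two intervals, with index $l\in\{j-1,j\}$, we always have $(-1)^l\xi_{1,k+1}<\zeta_l$. By (A.8), $\bar\xi$ then moves by at least $g_j\sigma_jm_j/200=\zeta_j$. Otherwise $\xi_{1,k+1}$ takes values of opposite signs, each of magnitude at least $\zeta_j$, on the two intervals. The claim holds in both cases.

*Step 4: counting.* For large $j$, the epoch $E_j$ has at least $n_j/6$ elements.

If $\beta>0$, take two successive complete blocks of $E_j$ and discard the first $L$ iterations of each. By (A.10), what remains is a $j$-pair. So $E_j$ contains at least a constant times $n_j/m_j=n_j^\beta$ pairs with disjoint spans.

If $\beta=0$, then $m_j=n_j\le16n_{j-1}$, and $(E_{j-1},E_j)$ is a $j$-pair. Each iteration lies in the span of at most two of these pairs.

Finally, $n_j^\beta\zeta_j=e_jn_j^\gamma/200$. Thus there are $j_1$ and $\delta'>0$, depending only on $\alpha$ and $\beta$, such that

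$$\Lambda_K\ge\delta'\sum_{\substack{j\ge\max\{j_1,\,j_0+2\}\\ n_j\le K}}\frac{n_j^\gamma}{j-j_0}.$$

For $j_0=0$ and $\gamma\ge0$, the right-hand side diverges as $K\to\infty$, which proves (ii). For (iii), let $j$ be the largest index with $n_j\le K$, and choose $j_0=j-2$. Since $n_j\ge K/16$, we get $\Lambda_K\ge\frac{\delta'}2(K/16)^\gamma$ for all large $K$. □

### Proof of Corollary 1 (Absolutely Summable Primal Errors)

Let $V_k=\|\sum_iA_ix_{i,k+1}-b\|$. By (A.1), $c_kV_k=\sqrt N\|P\boldsymbol d_k\|$. Theorem 1 therefore gives $\sum_kc_kV_k<\infty$, and it also shows that $\bar\lambda_k$ is bounded.

Let $\boldsymbol y^\star$ stack the vectors $A_ix_i^\star-\frac bN$, so that $P\boldsymbol y^\star=0$. Then

$$-\|\lambda^\star\|V_k\le\sum_if_i(x_{i,k+1})-f^\star\le\langle\boldsymbol\lambda_{k+1},\boldsymbol y^\star-\boldsymbol y_{k+1}\rangle\le\|\bar\lambda_{k+1}\|V_k+2M\|\Pi\boldsymbol\lambda_{k+1}\|.$$

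The first inequality is strong duality, which holds under Assumptions 1 and 2. The second holds because $x_{i,k+1}$ attains the minimum defining $\varphi_i(\lambda_{i,k+1})$. Multiply by $c_k$ and sum over $k$. The conclusion follows from (A.2) and $\sum_kc_k\tilde c_k\le\sum_kc_k^2+Cc_0^2<\infty$. □
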